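# The Compact Genetic Algorithm Matches Hill-Climbing Below a Sharp Clipping Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The compact genetic algorithm (cGA) is a natural policy gradient method that learns a product distribution on $n$ bits from one pairwise comparison per step. Its probabilities are clipped to $[c/n,\,1-c/n]$, customarily with $c=1$. Hill-climbing optimizes every linear function in $O(n\log n)$ evaluations, but no such guarantee was known for the cGA. We prove one for every $c<\ln 2$, and show that $\ln 2$ is the exact threshold. For strictly monotone objectives, which an adversary may change in every step, the threshold is $0.639\ldots$. For Dynamic BinVal it is $1$, and the customary margin lies on the slow side. This settles a conjecture of Florescu, Kaufmann, Lengler and Schaller. Their conjectured $O(n\log n)$ runtime holds for every $c<1$, but at the conjectured value $c=1$ every step size needs $\Omega(n^2/(\log n\log\log n))$ evaluations.

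## 1 Introduction

Many learning algorithms sample from a policy, rank the samples, and move the policy toward the better ones. The compact genetic algorithm (Harik et al., 1999) is a basic example. It is the natural gradient method for a product of Bernoulli distributions, with two samples per step and advantages $\pm1$ (Ollivier et al., 2017). Since all bits share one reward, a bit that does not affect the comparison moves at random. This effect is called genetic drift. To keep the resulting mistakes reversible, the probabilities are clipped away from $0$ and $1$.

The standard hill-climber, the (1+1) EA, optimizes every linear function in $\Theta(n\log n)$ evaluations (Droste et al., 2002). The cGA has been studied on this class since Droste (2006), but the general guarantees have remained at least quadratic. Florescu et al. (2024) conjectured that large steps give $O(n\log n)$ on Dynamic BinVal, a benchmark in which only one bit affects each comparison. Both lines of work lead to the same question: *When is learning a distribution as fast as hill-climbing?*

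**Contribution.** We show that the answer is decided by the constant $c$ in the clipping margin $c/n$, and we find the exact threshold for three classes of objectives. Let $1/K$ be the step size, and let $c_{\rm mon}=0.639\ldots$ solve $2c=1+e^{-2c}$. The worst-case expected runtimes are as follows.

| Objectives | $\Theta(n\log n)$ for suitable $K=\Theta(\log n)$ | At least $n^{2-o(1)}$ for every $K$ |
|---|---|---|
| Strictly monotone, chosen adaptively | $c<c_{\rm mon}$ | $c>c_{\rm mon}$ |
| Linear | $c<\ln 2$ | $c>\ln 2$ |
| Dynamic BinVal | $c<1$ | $c\ge 1$ |

In particular, halving the customary margin gives $O(n\log n)$ on every strictly monotone function. With the parameters proposed by Florescu et al., namely $c=1$ and $K=\Theta(\log n)$, the runtime on Dynamic BinVal is $\exp(\Omega(n/\log^2 n))$.

### 1.1 Related works

**Distribution-based search on linear functions.** Droste (2006) analyzed the cGA without clipping for $K\ge n^{1+\varepsilon}$ and found a runtime of order $Kn$ on BinVal. Witt (2018) proved a gap of order $n/\log n$ between different linear functions for the unclipped algorithm. On OneMax, the cGA achieves $O(n\log n)$ (Sudholt and Witt, 2019). Doerr and Krejca (2020) obtain $O(n\log n)$ on both OneMax and BinVal with a different algorithm, which stores a history for each bit. Krejca and Witt (2020) survey the area. We know of no earlier near-linear bound for the cGA on all linear functions.

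**Optimization under genetic drift.** The closest work is Florescu et al. (2024). On Dynamic BinVal, they prove a bound of $O(n\log^{16}n)$ with probability $1-o(1)$, for $K=\Theta(\log^2n)$ and margin $1/(n\log^7n)$. They conjecture that the optimal runtime is $O(n\log n)$, attained with margin $1/n$ and $K=C\log n$. We use the sampling variance and the distinction between signal steps and random steps, as do Sudholt and Witt (2019) and Lengler et al. (2021).

**Thresholds for hill-climbers.** The (1+1) EA with mutation rate $c/n$ is efficient on all monotone functions for $c<1$, but not for large $c$ (Doerr et al., 2013). On linear functions it has no threshold (Witt, 2013). Our adaptive adversary is an analogue of the Switching Dynamic BinVal function of Kaufmann et al. (2023).

**Clipping bias.** Park et al. (2025) split the entropy change under PPO ratio clipping into an unclipped term and one term for each clip. Theorem 2.1 is a decomposition of the same kind for clipped probabilities.

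### 1.2 Notation and preliminaries

Fix $c>0$, let $n$ be sufficiently large, and put $m=c/n$ and $\mu=m(1-m)$. The letters $a$ and $C$ denote small and large positive constants. They may change from line to line, and depend only on $c$ and on constants named in the hypotheses.

**The algorithm.** Initially $p_i=1/2$ for all $i$. Each iteration draws $x$ and $y$ independently from $\prod_i\mathrm{Bernoulli}(p_i)$ and compares them under the current objective $f_t$. Ties are broken uniformly at random. With $z=\text{winner}-\text{loser}$, the update is
$$p_i\leftarrow \operatorname{clip}(p_i+z_i/K,\ m,\ 1-m).$$
The runtime $T$ counts iterations up to and including the first one that samples the optimum.

We adopt the usual convention that the borders lie on the grid of reachable values: $N=K(1-2m)$ is a positive even integer. Appendix D covers the case where $K$ itself is an even integer.

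**Objectives.** A function is *strictly monotone* if changing any $0$ to a $1$ increases it. A *monotone environment* chooses a strictly monotone $f_t$ before each pair of samples is drawn. The choice may be random and may depend on the entire history. The optimum is always $(1,\dots,1)$. We use the following special cases.

- A *linear function* is a fixed $f(x)=\sum_i b_ix_i$ with nonzero coefficients. By the symmetry of the algorithm we take $b_i>0$.
- A *lexicographic* function is $\sum_i 2^{-\pi(i)}x_i$ for a permutation $\pi$. The identity permutation gives *BinVal*.
- *Dynamic BinVal* (Lengler and Meier, 2020) draws a fresh uniform $\pi$ in every iteration.
- The *border-first* environment chooses a lexicographic function in which the bits with $p_i=1-m$ are the most significant.

## 2 Theoretical analysis of the borders

We first compute the expected effect of one iteration. We then give two general theorems that turn such a computation into a runtime bound.

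### 2.1 Setup for the analysis

Let $k_i=K(1-m-p_i)\in\{0,\dots,N\}$ be the number of steps from $p_i$ to the upper border. It starts at $N/2$ and evolves by $k_i\leftarrow\operatorname{clip}(k_i-z_i,0,N)$. Let $r$ be the number of bits with $k_i=0$, and put $\nu=1-r/n$.

The set $S=\{i:x_i\ne y_i\}$ contains each $i$ independently with probability $d_i=2p_i(1-p_i)\le1/2$. At either border, $d_i=2\mu$. With $j_i=\min(k_i,N-k_i)$,
$$m+\frac{j_i}{2K}\le d_i\le 2\Big(m+\frac{j_i}{K}\Big),\qquad \frac{k_i}{2K}\le 1-p_i\le m+\frac{k_i}{K}. \tag{1}$$

Define the sampling variance, the probability of identical samples, and the signal of bit $i$ by
$$V=\sum_i d_i,\qquad \tau=\mathbb P(S=\emptyset)\in[e^{-2V},e^{-V}],\qquad s_i=\mathbb E[z_i\mid i\in S].$$
The symbol $\Delta$ denotes the change in one iteration. All one-step expectations, including $s_i$, are conditional on the history.

### 2.2 One-step analysis of the distance to the optimum

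For fixed positive weights $w_i$, let $\Phi=\sum_i w_ik_i$.

**Theorem 2.1.** *In every monotone environment, $\tau\le s_i\le1$ for all $i$, and*
$$\mathbb E\,\Delta\Phi=\underbrace{-\sum_i w_id_is_i}_{\text{reward}}\ +\ \underbrace{\mu\sum_{i:\,k_i=0}w_i(1+s_i)}_{\text{upper clip}}\ -\ \underbrace{\mu\sum_{i:\,k_i=N}w_i(1-s_i)}_{\text{lower clip}}.$$

Let $\Lambda$ be the sum of the first two terms, so that $\mathbb E\,\Delta\Phi\le\Lambda$. The next theorem identifies the three thresholds.

**Theorem 2.2.**

*(a) In every monotone environment, with $w_i=1$,*
$$\Lambda\le \mu r-\tfrac12\big(1+(1-2\mu)^r\big)+\tau .$$
*Equality holds in the border-first environment.*

*(b) Every linear function admits fixed weights $w_i\in[1,(1-\mu)^{-n}]$ such that, in every state,*
$$\Lambda\le(1-\mu)^{-n}(1+\tau)-2 .$$
*For BinVal, with $w_i=(1-\mu)^{-i}$,*
$$\Lambda=(1-\mu)^{-n}(1+\tau)-2-\mu\sum_{i:\,k_i>0}w_i(1+s_i).$$

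*(c) For Dynamic BinVal, with $w_i=1$,*
$$\Lambda=\mu\sum_{i:\,k_i=0}(1+s_i)-1+\tau .$$
*Here $s_i\ge1/(1+V)$, and $s_i\le 1/(V-\frac12)$ if $V>\frac12$.*

Both theorems are proved in Appendix A.

**Remark (Cost of the upper clip).** A bit at the upper border differs between the samples with probability about $2c/n$. If other bits decide the comparison, its update is a fair coin, and the clip retains only the harmful outcome. Across $n$ bits this costs a constant number of steps per iteration. A comparison may supply only one step of progress, so the value of $c$ matters.

### 2.3 From one-step drift to runtime

Near the optimum, $\Phi$ need not decrease. The following theorem shows that a decrease at large $V$ is enough.

**Theorem 2.3.** *Consider a monotone environment. Suppose there are fixed weights $w_i\in[1,2]$ and constants $\delta\in(0,1]$, $M_0\ge1$ such that $\mathbb E\,\Delta\Phi\le-\delta$ whenever $V\ge M_0$. Then*
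$$\mathbb E\,T\le CnK\qquad\text{for } C\ln n\le K\le n/\ln n .$$

The proof, in Appendix B, joins $\Phi$ to a second potential that ignores fluctuations near the upper border. A third potential accounts for bits leaving the lower border and saves a logarithmic factor.

In the other direction, an increase of $\Phi$ near the optimum creates a barrier. Part (c) treats the critical case, where the increase vanishes as $V$ grows.

**Theorem 2.4.** *Suppose every $f_t$ is lexicographic. Let $\delta>0$ and $C_0\ge1$ be constants, and let $w_i\in[1,C_0]$.*

*(a) For every $K$, $\ \mathbb E\,T\ge a\min(nK,e^{an})$.*

*(b) If always $\mathbb E\,\Delta\Phi\ge\delta-C_0\nu$, then $\mathbb E\,T\ge ae^{an}$ for $K\le an/\ln n$.*

*(c) If always $\mathbb E\,\Delta\Phi\ge \frac1{1+V}-\frac2n-C_0\nu$, then $\mathbb E\,T\ge ae^{an/K^2}$ for $K\le n^{1/3}$. For $K\ge n^{1/3}$, we have $\mathbb E\,T\ge ae^{av}$ for every $v\in[3,n^{1/8}]$ with $Kv\ln v\le an$.*

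Appendix C contains the proof.

## 3 Runtime results

### 3.1 Below the thresholds

**Corollary 3.1.** *For $C\ln n\le K\le n/\ln n$, the bound $\mathbb E\,T\le CnK$ holds*

1. *in every monotone environment, if $c<c_{\rm mon}$;*
2. *on every linear function, if $c<\ln2$;*
3. *on Dynamic BinVal, if $c<1$.*

*In each class the worst-case runtime is $\Theta(nK)$. At the lower end of the range of $K$, this is $\Theta(n\log n)$.*

*Proof.* The bound in Theorem 2.2(a) increases with $r$, and $\mu n\to c$. As $n,V\to\infty$, the three upper bounds on $\Lambda$ are therefore at most
$$c-\tfrac12(1+e^{-2c})+o(1),\qquad e^c-2+o(1),\qquad c-1+o(1).$$
Each limit is negative under the corresponding hypothesis. In the linear case the weights are at most $2$, because $e^c<2$. Theorem 2.3 gives the upper bounds. Each class contains a lexicographic environment, so Theorem 2.4(a) gives the matching lower bounds. ∎

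### 3.2 Above the thresholds

**Corollary 3.2.** *Consider the border-first environment with $c>c_{\rm mon}$, or BinVal with $c>\ln2$. Then $\mathbb E\,T=e^{\Omega(n)}$ for $K\le an/\ln n$, and $\mathbb E\,T=\Omega(n^2/\log n)$ for every $K$.*

*Proof.* Drop the nonnegative terms containing $\tau$ from the equalities in Theorem 2.2(a) and (b). At $r=n$, what remains is at least a constant $\delta>0$. Each bit with $k_i>0$ lowers it by at most $C/n$ and contributes at most $C/n$ to the lower-clip term. Hence $\mathbb E\,\Delta\Phi\ge\delta-C\nu$. Apply Theorem 2.4(b) for $K\le an/\ln n$, and Theorem 2.4(a) for larger $K$. ∎

### 3.3 The customary margin on Dynamic BinVal

**Corollary 3.3.** *On Dynamic BinVal with $c\ge1$,*
$$\mathbb E\,T=\Omega\Big(\frac{n^2}{\log n\,\log\log n}\Big)\qquad\text{for every }K .$$
*For $K\le n^{1/3}$, we have $\mathbb E\,T=\exp(\Omega(n/K^2))$.*

*Proof.* Since $c\ge1$, we have $\mu n\ge1-1/n$, and so $\mu r\ge1-1/n-\nu$. Theorems 2.1 and 2.2(c) give
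$$\mathbb E\,\Delta\Phi\ge\Big(1-\frac1n-\nu\Big)\Big(1+\frac1{1+V}\Big)-1-c\nu\ge\frac1{1+V}-\frac2n-(2+c)\nu .$$
Thus Theorem 2.4(c) applies, which handles $K\le n^{1/3}$. Taking $v=(3/a)\ln n$ there gives $\mathbb E\,T\ge an^3$ for $n^{1/3}\le K\le a'n/(\ln n\ln\ln n)$, with a constant $a'>0$. Theorem 2.4(a) handles larger $K$. ∎

This refutes the conjecture of Florescu et al. (2024), while Corollary 3.1 proves their runtime for every smaller constant $c$. The exponential bound has force only when $n$ is much larger than $K^2$, which may explain why simulations supported the conjecture.

## 4 Conclusion

With a slightly smaller margin than the customary one, the cGA optimizes all linear and all strictly monotone functions in $O(n\log n)$ evaluations. The admissible margin is set by the balance between the progress from one comparison and the progress erased by the upper clip.

We have not treated the critical values $c=\ln2$ and $c=c_{\rm mon}$, nor found the exact runtime above the thresholds. For monotone functions that do not change over time, our results locate the transition only within $[c_{\rm mon},\ln2]$.

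## Appendix A. Analysis of one iteration: Proofs of Theorems 2.1 and 2.2

For $F:\{\pm1\}^S\to\{\pm1\}$, the influence $I_i$ is the probability that flipping coordinate $i$ of a uniform input changes $F$. Write $I=\sum_iI_i$. We use three standard facts (O'Donnell, 2014, Chapter 2).

- If $F$ is monotone, then $I_i=\hat F(\{i\})$.
- The total influence is $I=\sum_A|A|\hat F(A)^2$, where $\sum_A\hat F(A)^2=1$.
- If $\alpha=\mathbb P(F=-1)\le1/2$, then $I\ge2\alpha\log_2(1/\alpha)$. This is the edge-isoperimetric inequality.

**Lemma A.1.** *If $F$ is odd and monotone, then $I\ge1$ and $I+\max_iI_i\ge2$.*

*Proof.* An odd function has Fourier weight only on odd levels, so $I\ge1$. Let $u=\max_iI_i$, attained at coordinate $1$.

Suppose $u\le1/2$. The weight on level one is $\sum_iI_i^2\le uI$, so $I\ge3-2uI$. Hence $I\ge3/(1+2u)\ge2-u$, where the last step is equivalent to $(1-u)(1-2u)\ge0$.

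Suppose $u>1/2$, and let $G=F(1,\cdot)$. By oddness, $\mathbb E\,G=u$ and the total influence of $G$ is $I-u$. Since $\alpha=\mathbb P(G=-1)=(1-u)/2\le1/4$, the isoperimetric inequality gives $I-u\ge4\alpha=2(1-u)$. ∎

**Proof of Theorem 2.1.** Condition on $f_t$, on $S\neq\emptyset$, and on the bits outside $S$. Then $\epsilon=(x-y)|_S$ is uniform on $\{\pm1\}^S$. The difference $f_t(x)-f_t(y)$ is an odd, strictly increasing function of $\epsilon$. Let $F(\epsilon)\in\{-1,0,1\}$ be its sign. The vector $z|_S$ has law $2^{-|S|}(1+F(z))$, so the conditional mean of $z_i$ is
$$I_i:=\mathbb E_\epsilon[\epsilon_iF(\epsilon)]\in[0,1].$$
This equals $1$ when $S=\{i\}$. Therefore $1\ge s_i\ge\prod_{j\ne i}(1-d_j)\ge\tau$.

The identity follows from $\mathbb P(z_i=\pm1)=d_i(1\pm s_i)/2$ and
$$\Delta k_i=-z_i+\mathbf 1\{k_i=0,z_i=1\}-\mathbf 1\{k_i=N,z_i=-1\}.\qquad∎$$

We record two further properties of $F$. First, fix $i_0\in S$ and replace the zeros of $F$ either by $\epsilon_{i_0}$ or by $-\epsilon_{i_0}$. Both results are odd Boolean functions. They are monotone because $f_t(x)-f_t(y)$ is strictly increasing. Their average is $F$, so Lemma A.1 gives
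$$\sum_{i\in S}I_i\ge1. \tag{2}$$
Second, if $f_t$ is lexicographic, then $z_i=1$ for the most significant bit of $S$, and the other coordinates in $S$ are independent fair signs. In that case
$$\sum_id_is_i=1-\tau . \tag{3}$$

**Proof of Theorem 2.2.** Put $h_i=1/2$ if $k_i=0$, and $h_i=1$ otherwise. Since $d_i=2\mu$ at the border,
$$\Lambda=\mu\sum_{i:\,k_i=0}w_i-\mathbb E\sum_{i\in S}w_ih_iI_i . \tag{4}$$

*(a)* By (2), $\sum_{i\in S}h_iI_i\ge1/2$ if $S$ contains a bit with $k_i=0$. The sum is at least $1$ for every other nonempty $S$. These events have probabilities $1-(1-2\mu)^r$ and $(1-2\mu)^r-\tau$. Substitute in (4). Both inequalities are equalities in the border-first environment.

*(b)* Put $\omega_i=(1-\mu)^{-i}$. For BinVal, $s_i=\prod_{j<i}(1-d_j)$. Thus $d_is_i=s_i-s_{i+1}$, with $s_1=1$ and $s_{n+1}:=\tau$. It follows that
$$\omega_i\big[\mu(1+s_i)-d_is_i\big]=\omega_i(1+s_{i+1})-\omega_{i-1}(1+s_i).$$
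Summing over $i$ gives $\omega_n(1+\tau)-2$, which proves the identity for BinVal.

Now let $f=\sum_ib_ix_i$. Add independent, identically distributed, symmetric uniform perturbations to the $b_i$. Take them small enough to preserve the sign of every nonzero sum $\sum_i\epsilon_ib_i$ with $\epsilon_i\in\{-1,0,1\}$. The perturbed comparison function is almost surely Boolean, odd and monotone, and its expectation is $F$.

Let $\pi(i)$ be the rank of the perturbed coefficient of bit $i$, largest first. This ranking is uniform within each class of equal coefficients. Define $w_i=\mathbb E\,\omega_{\pi(i)}$.

Fix $S\ne\emptyset$, and let $i^*$ be its element of smallest rank. The number $w_*=w_{i^*}$ depends only on $S$, and $w_i\ge w_*$ for $i\in S$. Let $\tilde I_i$ be the influences of the perturbed comparison, with sum $\tilde I$. Exchanging two coordinates shows that a larger coefficient has at least as large an influence, so $\tilde I_{i^*}$ is maximal. By Lemma A.1, for either value of $h_{i^*}$,
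$$\sum_{i\in S}w_ih_i\tilde I_i\ge w_*\Big(\tfrac12\tilde I+\big(h_{i^*}-\tfrac12\big)\tilde I_{i^*}\Big)\ge w_*h_{i^*}.$$
The minimum rank $\pi(i^*)$ is independent of the bit $i^*$ that attains it, and $\mathbb E\,\omega_{\pi(i^*)}\le w_*$. Averaging over the perturbation gives
$$\sum_{i\in S}w_ih_iI_i\ge\mathbb E\big[\omega_{\pi(i^*)}h_{i^*}\big].$$
By (4), $\Lambda$ is at most the average over $\pi$ of its value for the lexicographic function with order $\pi$ and weights $\omega_{\pi(i)}$. Each of these values is at most $\omega_n(1+\tau)-2$, by the identity for BinVal.

*(c)* The identity follows from (3). Under a uniform order,
$$s_i=\mathbb E\frac1{1+|S\setminus\{i\}|}=\int_0^1\prod_{j\ne i}(1-d_ju)\,du .$$
Jensen's inequality gives the lower bound. The integrand is at most $e^{-(V-1/2)u}$, which gives the upper bound. ∎

## Appendix B. Proof of Theorem 2.3

We let the algorithm continue after it samples the optimum. Since $K\ge C\ln n$, we may assume that $K$ exceeds any given constant. Set
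$$M=4M_0,\qquad M_1=2c+20M,\qquad \sigma=e^{-2M_1}\le\tfrac12 .$$
Let $\ell$ be the number of bits with $k_i>N/2$, and let $W=\sum_{i:\,k_i>N/2}d_i$.

### B.1 Splitting the potential

Define $\psi$ on $\{0,\dots,N\}$ by $\psi(0)=0$ and
$$D_k:=\psi(k+1)-\psi(k)=\frac{2}{1+e^{-\sigma(k+1/2-N/2)}} .$$
Let $\Psi=\sum_iw_i\psi(k_i)$ and $B=\Phi-\Psi$.

Since $D_k+D_{N-1-k}=2$, the function $k-\psi(k)$ is symmetric about $N/2$. It is concave, is $1$-Lipschitz, and vanishes at both ends. Its value at $N/2$ is at least $N/2-2/\sigma\ge N/4$. Hence $j_i/2\le k_i-\psi(k_i)\le j_i$, and (1) gives
$$\tfrac12\sum_ij_i\le B\le2\sum_ij_i,\qquad \frac B{4K}\le V\le2c+\frac{4B}K . \tag{5}$$
We obtain two overlapping regions:

- If $B\ge MK$, then $V\ge M_0$, so $\mathbb E\,\Delta\Phi\le-\delta$.
- If $B\le5MK$, then $V\le M_1$, so $s_i\ge\sigma$ for all $i$.

We need two moment estimates. First suppose $B\le5MK$. Let $u=\sum_{i\in S}u_i$, where $|u_i|\le\bar u_i\le2$ and the $\bar u_i$ are determined by the state. Then
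$$\mathbb E\big[u^2e^{|u|}\big]\le C\sum_id_i\bar u_i^2 . \tag{6}$$
Indeed, $u^2e^{|u|}\le e^{3|S|}\sum_{i\in S}\bar u_i^2$, and $\mathbb E[e^{3|S|}\mid i\in S]\le\exp(3+e^3V)$.

Next suppose $B>5MK$, and let $\mathcal J=\{|\Delta B|\ge B/5\}$. Since $|\Delta B|\le2|S|$, on $\mathcal J$ we have $|S|\ge B/10$ and $K\le2|S|$. By (5),
$$\mathbb E\big[(K+|\Delta B|)\mathbf 1_{\mathcal J}\big]\le4e^{-B/10}\,\mathbb E\,e^{2|S|}\le4e^{7V-B/10}\le e^{-K/4}. \tag{7}$$

### B.2 Joining the two regions

For a small constant $\kappa\in(0,1]$, define
$$\chi(b)=\kappa^{-1}\ln(1+e^{\kappa b}),\qquad P=\Psi+\chi(B-2MK).$$
Thus $P\ge0$ is a smooth version of $\max(\Psi,\Phi-2MK)$.

**Lemma B.1.** *If $B\le2MK$, then $\mathbb E\,\Delta P\le-aW+Ce^{-aK}$. If $B>2MK$, then $\mathbb E\,\Delta P\le-a$.*

*Proof.* Suppose first that $B\le5MK$. We have $D_k\le e^\sigma D_{k-1}$ and $(1-\sigma)e^\sigma\le1$. For $0<k_i=k<N$, this gives
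$$\mathbb E\,\Delta\psi(k_i)=\frac{d_i}2\big[(1-s_i)D_k-(1+s_i)D_{k-1}\big]\le-\frac{\sigma d_i}2D_{k-1}.$$
The same upper bound holds at $k=N$. At $k=0$ the drift is at most $\mu D_0\le 2\mu e^{-\sigma(N-1)/2}$. Since $D_{k-1}\ge1$ for $k>N/2$,
$$\mathbb E\,\Delta\Psi\le-\sigma W/2+Ce^{-aK}. \tag{8}$$

The inequality $0\le\chi''\le\kappa\chi'$ implies $\chi(b+u)-\chi(b)\le\chi'(b)(u+\kappa u^2e^{|u|})$. Put $\beta=\chi'(B-2MK)\in(0,1)$. By (6), we can fix $\kappa$ so small that
$$\mathbb E\,\Delta P\le(1-\beta)\,\mathbb E\,\Delta\Psi+\beta\,(\mathbb E\,\Delta\Phi+\delta/2).$$
There are three cases.

- If $B<MK$, then $\beta\le e^{-\kappa MK}$ and $\mathbb E\,\Delta\Phi\le2V\le C$.
- If $MK\le B\le2MK$, then $\beta\le1/2$ and the second term is negative.
- If $2MK<B\le5MK$, then $\beta\ge1/2$ and the second term is at most $-\delta/4$.

In each case the claim follows from (8).

Now suppose $B>5MK$. Write $P=\Phi-2MK+\chi(2MK-B)$. The last term increases by at most $\chi(-2MK)$ outside $\mathcal J$, and by at most $|\Delta B|$ on $\mathcal J$. By (7), $\mathbb E\,\Delta P\le-\delta+Ce^{-aK}\le-\delta/2$. ∎

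### B.3 Leaving the lower border

A bit at the lower border contributes only order $1/n$ to $W$. The next lemma amplifies this contribution by a factor $J$.

**Lemma B.2.** *For every integer $J$ with $1\le J\le\min(N/2-1,\,n/K)$, there is a function $Z$ of the state with $P\le Z\le P+K$ such that*
$$\mathbb E\,\Delta Z\le\begin{cases}-a\min(\ell J/n,\ 1/J)+Ce^{-aK},&B\le2MK,\\ -a,&B>2MK.\end{cases}$$
*The constants do not depend on $J$.*

*Proof.* Write $l_i=N-k_i$. For $l\ge0$, define
$$\tilde\varphi(l)=J(1-e^{-\sigma l})-l(1-e^{-\sigma J}),\qquad \varphi=\max(\tilde\varphi,0).$$
The function $\tilde\varphi$ is concave and vanishes at $0$ and $J$. So $\varphi=\tilde\varphi\le J$ on $[0,J]$, and $\varphi=0$ beyond $J$. For a small constant $\gamma\in(0,1]$, set
$$X=\frac\gamma K\sum_i\varphi(l_i),\qquad Y=\sum_{i:\,l_i\le J}d_iJe^{-\sigma l_i}.$$

Suppose $B\le5MK$. For $1\le l_i\le J$, using $\varphi\ge\tilde\varphi$ and $s_i\ge\sigma$,
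$$\mathbb E\,\Delta\varphi(l_i)\ge d_iJe^{-\sigma l_i}(1-\cosh\sigma+\sigma\sinh\sigma)-d_i\ge d_i\big(\tfrac12\sigma^2Je^{-\sigma l_i}-1\big).$$
The final bound also holds at $l_i=0$, because $1-e^{-\sigma}\ge\sigma^2$. Moreover, $|\Delta\varphi(l_i)|\le Je^{-\sigma l_i}+1\le K$ for $l_i\le J$, and $\Delta\varphi(l_i)=0$ for $l_i>J$.

Every bit with $l_i\le J$ is counted in $W$. Apply $e^{-u}\le1-u+u^2e^{|u|}$ and (6). For small enough $\gamma$,
$$K\big(\mathbb E\,e^{-\Delta X}-1\big)\le-\gamma\big(\tfrac12\sigma^2Y-W\big)+C\gamma^2(Y+W)\le-aY+CW. \tag{9}$$

Let $\zeta$ equal $1$ on $[0,2M]$, decrease linearly to $0$ at $4M$, and vanish afterwards. Define
$$Q=Ke^{-X}\zeta(B/K)\in[0,K].$$
Its drift satisfies the following bounds.

- If $B\le2MK$, then $\zeta$ cannot increase, so (9) gives $\mathbb E\,\Delta Q\le-aYe^{-X}+CW$.
- If $2MK<B\le5MK$, then (9) and the Lipschitz bound on $\zeta$ give $\mathbb E\,\Delta Q\le\mathbb E|\Delta B|+CW\le C$.
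- If $B>5MK$, then $Q$ remains $0$ outside $\mathcal J$, so $\mathbb E\,\Delta Q\le1$ by (7).

Take $Z=P+\theta Q$ with a small constant $\theta\in(0,1]$. By Lemma B.1, its drift is at most $-a$ when $B>2MK$. Otherwise its drift is at most $-a(W+Ye^{-X})+Ce^{-aK}$.

It remains to bound $W+Ye^{-X}$ from below. If $X\ge1$, at least $K/J$ bits have $1\le l_i<J$, so $W\ge1/(2J)$ by (1). If $X<1$, each bit with $l_i=0$ contributes at least $mJ/e$ to $Ye^{-X}$. Each other bit with $k_i>N/2$ contributes at least $1/(2K)\ge J/(2n)$ to $W$. The sum is then at least $a\ell J/n$. ∎

### B.4 Counting iterations

Call a state *good* if $\ell=0$ and $B\le2MK$. In a good state, (1) and (5) give $1-p_i\le0.6$ and $\sum_i(1-p_i)\le c+4M\le M_1$. The optimum is therefore sampled with probability at least $e^{-2M_1}=\sigma$.

We divide the other states into levels. Let $x_q=18MK\cdot2^q$ for the integers $q$ with $1\le2^q\le n$, and define
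$$\mathcal R_q=\{P<2x_q\}\cap\big(\{\ell\ge2^q\}\cup\{B>2MK\}\big).$$
We claim that these sets cover all states that are not good. Such a state lies in $\mathcal R_0$ if $P<2x_0$. Otherwise, since $P\le\Phi+1/\kappa\le3nK$, there is a level with $x_q\le P<2x_q$. If $B>2MK$, the state is in $\mathcal R_q$. If $B\le2MK$, then $\psi(k)\le k$ and (5) give
$$P\le2\ell K+4B+1/\kappa\le2\ell K+9MK .$$
Hence $\ell\ge x_q/(4K)\ge2^q$, which proves the claim.

Fix $q$, put $\rho=2^q/n$, and apply Lemma B.2 with
$$J=\big\lfloor\min(N/2-1,\ n/K,\ \rho^{-1/2})\big\rfloor .$$
On $\mathcal R_q$ we have $Z\le3x_q$ and $\mathbb E\,\Delta Z\le-a\rho J+Ce^{-aK}$, because $\rho J\le1/J\le1$.

Let $\bar Z=\min(Z,3x_q)$. Then $\Delta\bar Z\le\Delta Z$ when $Z\le3x_q$, and $\Delta\bar Z\le0$ otherwise. So in every state,
$$\mathbb E\,\Delta\bar Z\le-a\rho J\,\mathbf 1_{\mathcal R_q}+Ce^{-aK}.$$
Sum this over the first $H=n^3$ iterations. The accumulated error $CHe^{-aK}$ is at most $1$ when $K\ge C\ln n$. The expected number of visits to $\mathcal R_q$ is therefore at most
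$$\frac{3x_q+1}{a\rho J}\le\frac{CnK}J\le C\big(n+K^2+nK\sqrt\rho\big).$$
The sum over $q$ is at most $C(n\ln n+K^2\ln n+nK)\le CnK$.

The expected number of good iterations up to time $T$ is at most $1/\sigma$. Thus $\mathbb E\min(T,H)\le CnK$, and Markov's inequality gives $\mathbb P(T>H)\le1/2$. Both bounds hold after any history. Applying them to consecutive blocks of length $H$ gives $\mathbb E\,T\le2CnK$. ∎

## Appendix C. Proof of Theorem 2.4

By (1), an iteration samples the optimum with probability at most
$$2\prod_ip_i\le2\exp\Big(-\frac1{2K}\sum_ik_i\Big). \tag{10}$$

**Proof of (a).** By Theorem 2.1 and (3), the quantity $A_t=\sum_i(N-k_i)$ has drift at most $1+c$. Put $t_0=\lfloor nN/(8(1+c))\rfloor$. For $t\le t_0$, the process $A_t+(1+c)(t_0-t)$ is a nonnegative supermartingale that starts at or below $5nN/8$. So $A_t$ reaches $3nN/4$ by time $t_0$ with probability at most $5/6$.

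Until then, (10) is at most $2e^{-n/10}$. Hence $\mathbb P(T>t)\ge1/6-2te^{-n/10}$ for $t\le t_0$, which proves (a). ∎

The other parts use an exponential supermartingale argument in the manner of Hajek (1982).

**Lemma C.1.** *Suppose every $f_t$ is lexicographic. Let $U=\sum_ig_i(k_i)$, where $g_i(0)=0$ and the increments of $g_i$ lie in $[1,\Gamma]$ for a constant $\Gamma$. Let $0<R\le nN/2$ and $\lambda\in(0,1]$. If $\mathbb E\,\Delta U\ge\lambda V$ whenever $U\le R$, then*
$$\mathbb E\,T\ge a\exp\big(aR\min(\lambda,1/K)\big).$$

*Proof.* Generate $z$ by giving independent fair signs to the bits in $S$, and then overwriting the most significant one by $+1$. Then $\Delta U=\sum_iu_i+\xi$, where the $u_i$ are the independent changes before overwriting and $\xi$ is the correction. All these variables are bounded by $2\Gamma$ in absolute value. Also $\mathbb P(u_i\ne0)\le d_i$ and $\mathbb P(\xi\ne0)\le V$. For $\eta\in(0,1]$, the Cauchy–Schwarz inequality gives
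$$\ln\mathbb E\,e^{-\eta\Delta U}\le\tfrac12\sum_i\ln\mathbb E\,e^{-2\eta u_i}+\tfrac12\ln\mathbb E\,e^{-2\eta\xi}\le-\eta\,\mathbb E\,\Delta U+C\eta^2V .$$
With $\eta=\lambda/C$, the right side is nonpositive whenever $U\le R$.

Suppose instead that $U>R$. A positive $k_i$ drops by at most one, and only if $i\in S$. These events are independent and have probability at most $1/2$. Since $(1+e^\eta)/2\le e^{3\eta/4}$ and $\sum_ik_i\le U\le\Gamma\sum_ik_i$,
$$\mathbb E\,e^{-\eta(U+\Delta U)}\le\prod_{i:\,k_i>0}e^{-\eta(k_i-3/4)}\le e^{-\eta R/(4\Gamma)}.$$

Initially $U\ge R$. Induction now gives $\mathbb E\,e^{-\eta U_t}\le(t+1)e^{-\eta R/(4\Gamma)}$, and so
$$\mathbb P\big(U_t\le R/(8\Gamma)\big)\le(t+1)e^{-\eta R/(8\Gamma)}.$$
Outside this event, (10) is at most $2e^{-R/(16\Gamma^2K)}$. A union bound gives $\mathbb P(T\le t)\le3t^2\exp(-aR\min(\lambda,1/K))$, which implies the claim. ∎

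**Proof of (b) and (c).** Write the hypothesis as $\mathbb E\,\Delta\Phi\ge G-C_0\nu$, where $G=\delta$ in (b) and $G=\frac1{1+V}-\frac2n$ in (c). We add a convex term to cancel $-C_0\nu$.

For $\lambda_0\ge0$ and an integer $L\in[1,N/2]$, define $g$ by $g(0)=g(1)=0$ and the second differences
$$g''(k):=g(k+1)-2g(k)+g(k-1)=2\lambda_0+\frac{4C_0K}{nk}\mathbf 1\{k\le L\},\qquad 0<k<N .$$
Its increments lie in $[0,g_*]$, where $g_*\le2\lambda_0K+4C_0(K/n)\ln(eL)$.

A bit with $0<k_i<N$ has $\mathbb E\,\Delta g(k_i)\ge d_ig''(k_i)/2-d_is_ig_*$. The drift is $0$ at $k_i=0$, and at least $-(\mu+d_is_i)g_*$ at $k_i=N$. The bits at the borders contribute at most $2c$ to $V$. By (1) and (3),
$$\mathbb E\,\Delta\sum_ig(k_i)\ge\lambda_0(V-2c)+\frac{C_0}n\,\#\{i:1\le k_i\le L\}-(1+c)g_* .$$

Let $U=\Phi+\sum_ig(k_i)$. If $U\le R$, at most $R/L$ bits have $k_i>L$. So there is a constant $C_1$ such that, whenever $U\le R$,
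$$\mathbb E\,\Delta U\ge G+\lambda_0V-C_1\mathcal E,\qquad \mathcal E:=\lambda_0K+\frac Kn\ln(eL)+\frac R{nL}. \tag{11}$$
Let $\alpha>0$ be a sufficiently small constant. In each case below, $\mathcal E\le1$ and $R\le nN/2$. In particular, the increments of $U$ are bounded as Lemma C.1 requires.

*Part (b).* For $K\le\alpha n/\ln n$, take $\lambda_0=\alpha/K$, $L=N/2$ and $R=\alpha nN/2$. Then $\mathcal E\le3\alpha\le\delta/C_1$, so (11) gives $\mathbb E\,\Delta U\ge\lambda_0V$. Lemma C.1 yields $\mathbb E\,T\ge ae^{an}$.

*Part (c), $K\le n^{1/3}$.* Take $\lambda_0=\alpha^2/K^2$, $L=N/2$ and $R=\alpha^2n/4$. Then $\mathcal E\le3\alpha^2/K$ for large $n$. By the arithmetic–geometric mean inequality,
$$G+\frac{\lambda_0V}2\ge\sqrt{2\lambda_0}-\frac{\lambda_0}2-\frac2n\ge\frac\alpha{2K}\ge C_1\mathcal E .$$
So (11) gives $\mathbb E\,\Delta U\ge\lambda_0V/2$, and Lemma C.1 yields $\mathbb E\,T\ge ae^{an/K^2}$.

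*Part (c), $K\ge n^{1/3}$.* Suppose $Kv\ln v\le\alpha n$. Take $\lambda_0=0$, $L=\lceil v^2\rceil\le N/2$ and $R=vK$. When $U\le R$, (1) gives $V\le2c+2v$, and hence $G\ge a/v$. Also $\mathcal E\le C(K/n)\ln v\le C\alpha/v$.

For small $\alpha$, (11) therefore gives $\mathbb E\,\Delta U\ge\lambda V$ with $\lambda=a/v^2$. Since $K\ge v^2$, we have $R\min(\lambda,1/K)\ge av$. Lemma C.1 yields $\mathbb E\,T\ge ae^{av}$. ∎

## Appendix D. Even integer values of $K$

All results also hold when $K$, rather than $K(1-2m)$, is an even integer.

Suppose first that $4mK\le1$. Every $p_i$ lies in $K^{-1}\mathbb Z+\{0,m,-m\}$. Put $N=K$, and let $k_i$ be the integer nearest to $K(1-p_i)$. Then $k_i$ starts at $N/2$, evolves by $k_i\leftarrow\operatorname{clip}(k_i-z_i,0,N)$, equals $0$ or $N$ exactly at the borders, and satisfies (1). The proofs use no other property of the grid.

If $4mK>1$, only Theorem 2.4(a) is relevant, once $a$ is small enough. Use the real values $k_i=K(1-m-p_i)$ and $N=K(1-2m)$. The lower clip affects only bits with $k_i>N-1$, whose $d_i$ sum to at most $2n(m+1/K)\le10c$. The proof of part (a) then applies with $1+10c$ in place of $1+c$.
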